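# Multi-User Private Information Retrieval with Independent Users: New Schemes and Bounds for Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-user private information retrieval (MuPIR), $K$ users each retrieve one of $N$ files from $B$ non-colluding servers, and no server may learn anything about the demands. The standard model lets the users generate their queries together. In the placement delivery array (PDA) scheme of Vaidya and Rajan, however, each user forms its queries alone. We ask what is lost when this is required.

We first treat users without caches. We show that independent users attain the cooperative capacity when $K\le N\le 2K$, and also when $B$ is a perfect $K$-th power and $K$ divides $N$. We then show that, for linear schemes, cooperation cannot always be dropped. With two servers, even $K$ and $N=mK$, linear schemes with independent users reach the cooperative capacity if and only if $m\le2$. With two servers and fixed $K\ge2$, their best download rate is $2K-\Theta(N^{K-1}2^{-N})$, against $2K-\Theta(2^{-N/K})$ with cooperation. The exponential decay of the correction term remains $2^{-N}$ for every $B\le 2^K$.

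The schemes extend to any PDA whose columns are each shared by several users. The linear separations persist for the placements of single-label PDAs.

## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch a file from replicated servers without revealing which file it wants. Zhang et al. [2] combined PIR with coded caching [3] for several users on a shared link. Vaidya and Rajan [4] reduced the subpacketization and upload cost of that problem by using PDAs.

Both [2] and [4] assume that the users generate the queries cooperatively. The construction in [4] never uses this freedom: each user draws its own random vector and modifies it according to its own demand. This is valuable, because subscribers of a broadcast service usually share no secret and have no occasion to coordinate. It also raises a question. *Is the optimal download rate the same with and without cooperation?*

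To our knowledge this question has not been studied. The multi-user model of [5] is different, since there the additional users act as sources of information.

*Notations:* $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$. $\mathrm{Bin}(n,p)$ is a binomial random variable. Let $t_1=2$ and $t_{j+1}=2^{t_j}$. For $K\ge2$, $\log^*K$ is the least $j$ with $t_j\ge K$. Rates are downloads measured in files, so smaller is better.

### A. Single-Message and Multi-Message PIR

The optimal rate for one user is $\frac{B}{B-1}(1-B^{-N})$ [6]. The code of [7] attains it with subpacketization $B-1$.

Cooperating users without caches act as one user who wants $K$ files, after padding repeated demands. This is multi-message PIR. Banawan and Ulukus [8] proved that its optimal rate, over all schemes, is

$$
R_{\rm co}(K,N)=\begin{cases}K+\dfrac{N-K}{B}, & K\le N\le 2K,\\[2mm] \dfrac{KB}{B-1}\big(1-B^{-N/K}\big), & K \text{ divides } N.\end{cases}\tag{1}
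$$

Their schemes are linear and have fixed answer lengths. They build the queries from the whole demand set, as do the later schemes in [9].

### B. Placement Delivery Arrays and Cache-Aided MuPIR

A $(\Lambda,F,Z,S)$ PDA [10] is an $F\times\Lambda$ array of stars and labels from $[S]$. Each column has $Z$ stars, and every label occurs. If two distinct cells $(f,k)$ and $(f',k')$ have the same label, then $(f,k')$ and $(f',k)$ are stars. A user assigned to column $k$ caches subfile $f$ of every file when $(f,k)$ is a star.

The scheme of [4] runs the code of [7] for each labelled cell and adds the answers that share a label. Without caches, its rate is

$$
\min\Big\{N,\ \frac{KB}{B-1}\big(1-B^{-N}\big)\Big\}.\tag{2}
$$

The product design of [2] has the same rate at this point.

### C. Our Contributions

- Theorem 1 gives two schemes for independent users without caches. They attain (1) for $K\le N\le2K$, and for $K\mid N$ when $B$ is a perfect $K$-th power.
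- Theorem 2 shows that, for two servers and even $K$, linear schemes with independent users stay bounded away from (1) at each $N=mK$ with $m\ge3$.
- Theorem 3 bounds all linear schemes with independent users and no caches when $N\ge10K\log^*K$. For fixed $K$ and $B\le2^K$, it determines the exponential speed at which the optimal rate approaches $KB/(B-1)$.
- Theorem 4 transfers the schemes and bounds to PDAs with shared columns.

## II. System Model

Each of $B\ge2$ servers stores independent uniform files $W_1,\dots,W_N\in\mathbb F^L$, where $\mathbb F$ is a finite field. There are $K$ users, and user $k$ wants $W_{d_k}$. Demands may coincide. Except in Theorem 4, the users have no caches and $N\ge K$.

*Private Delivery Phase:* User $k$ sends a query $Q_b^k$, taken from a finite set, to server $b\in[0:B-1]$. Server $b$ broadcasts an answer determined by the files and by $Q_b=(Q_b^1,\dots,Q_b^K)$. We require the following.

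- **Privacy:** the law of $Q_b$ does not depend on $\mathbf d=(d_1,\dots,d_K)$.
- **Correctness:** each user recovers its file without error from the answers and the queries.

As in [2] and [4], the decoders know all queries. The servers can echo them at a cost that is negligible for long files.

**Definition 1.** The users are *independent* if the tuples $(Q_0^k,\dots,Q_{B-1}^k)$, $k\in[K]$, are mutually independent for every $\mathbf d$, and the law of the $k$-th tuple depends only on $d_k$.

Public randomness does not help, since we can fix its best value. A secret shared by all users would restore full cooperation. With it, a private simultaneous messages protocol [11] reveals to each server a jointly computed query and nothing else.

*Rate:* The rate $R$ is the expected total number of broadcast symbols divided by $L$.

A scheme is *linear* if, for each query, the answer is a linear function of the file symbols. The coefficients may depend on the queries in any way. Let $R_{\rm lin}(K,N)$ be the infimum of the rates of linear schemes with independent users, over all fields, file lengths and query sets.

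## III. Main Results

**Theorem 1.** Independent users achieve the following rates with linear schemes over sufficiently large fields.

(a) For all $B\ge2$ and $N\ge K$,
$$\rho_1(K,N)=K+\mathbb E\min\{K,\ \mathrm{Bin}(N-K,1/B)\}.$$

(b) For every integer $z\ge2$ with $B\le z^K$,
$$\rho_2(K,N)=\frac{KB}{B-1}\big(1-z^{-N}\big).$$

*Proof:* See Section IV. ∎

**Remark:** If $N\le2K$, then $\rho_1=K+(N-K)/B$. If $B=z^K$, then $z^{-N}=B^{-N/K}$. By (1), the first scheme is therefore optimal for $N\le 2K$, and the second is optimal for $B=z^K$ and $K\mid N$. This optimality holds among all schemes, including nonlinear and cooperative ones.

**Theorem 2.** Let $B=2$, let $K$ be even, and let $N=mK$ for an integer $m\ge3$. Then
$$R_{\rm lin}(K,N)\ \ge\ R_{\rm co}(K,N)+\frac{K}{125\cdot2^{m}}.$$

*Proof:* See Section V-B. ∎

Table I compares these rates for two users and two servers.

| $N$ | Rate (2) of [2], [4] | Theorem 1(a) | Lower bound on $R_{\rm lin}$ | Cooperative optimum |
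|---|---|---|---|---|
| 3 | 3 | 2.5 | 2.5 | 2.5 |
| 4 | 3.75 | 3 | 3 | 3 |
| 6 | 3.9375 | 3.625 | 3.502 | 3.5 |
| 8 | 3.9844 | 3.875 | 3.751 | 3.75 |

*Table I: Rates for $B=K=2$ without caches.*

**Theorem 3.** Let $B\ge2$, $K\ge2$ and $N\ge10K\log^*K$. Then
$$R_{\rm lin}(K,N)\ \ge\ \frac{KB}{B-1}-\mathbb P\big\{\mathrm{Bin}(N-10K\log^*K,\tfrac12)<K\big\}.$$

*Proof:* See Section V-C. ∎

Call $\frac{KB}{B-1}-R$ the *saving* of a rate $R$. Let $\Delta_{\rm lin}$ and $\Delta_{\rm co}$ be the savings of $R_{\rm lin}$ and $R_{\rm co}$.

**Corollary 1.** Fix $K\ge2$ and $2\le B\le2^K$. As $N\to\infty$,
$$\Delta_{\rm lin}=2^{-N+O(\log N)},\qquad \Delta_{\rm co}=\Theta(B^{-N/K}).$$
For $B=2$, we have $\Delta_{\rm lin}=\Theta(N^{K-1}2^{-N})$.

*Proof:* Theorem 3 gives $\Delta_{\rm lin}=O(N^{K-1}2^{-N})$. Theorem 1(b) with $z=2$ gives $\Delta_{\rm lin}\ge2^{-N}$. For $B=2$, Theorem 1(a) gives $\Delta_{\rm lin}\ge\binom{N-K}{K-1}2^{K-N}$. The estimate for $\Delta_{\rm co}$ follows from (1), since $R_{\rm co}$ is nondecreasing in $N$. ∎

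Thus the two exponents differ whenever $K>\log_2B$.

**Remark:** Theorem 3 is uniform in $K$. For $N\ge20K\log^*K$, Hoeffding's inequality gives $\Delta_{\rm lin}\le e^{-N/7}$. The rate (2) of [4] is then within $e^{-N/7}$ of the best linear rate for independent users. In contrast, at $N=20K\log^*K$ with $B$ fixed, cooperating users save $K^{1-o(1)}$ files.

**Theorem 4.** Take the placement of a $(\Lambda,F,Z,S)$ PDA, and assign $u\le N$ users to each column.

(a) Independent users achieve the rate $\frac SF\rho_1(u,N)$. If $B\le z^u$, they also achieve $\frac SF\rho_2(u,N)$.

(b) Every linear scheme with independent users and this placement has rate at least $(1-\frac ZF)R_{\rm lin}(u,N)$.

*Proof:* See Section IV-D. ∎

**Remark:** For the $(\Lambda,\Lambda,\Lambda-1,1)$ PDA, both factors equal $1/\Lambda$. The proof of (a) also applies to the cooperative schemes of [8]. Hence the separations above hold for this placement, with $K$ replaced by $u$ and all rates divided by $\Lambda$.

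## IV. Our Achievable Schemes

### A. Example

Let $B=K=2$, $N=4$ and $L=16$. Each server computes one vector in $\mathbb F^2$ for each of 16 *positions*. At a given server, every file is *active* in half of the positions. An active file contributes one coded symbol along some direction in $\mathbb F^2$. An unrequested file contributes identically at both servers.

For $\mathbf d=(1,2)$, each requested file is active at exactly one server in each position. The difference of the two vectors gives one symbol of each requested file.

For $\mathbf d=(1,1)$, the two users change the activity pattern of file 1 twice, so the changes cancel. File 1 is then active at both servers in eight positions and nowhere else. The users cannot detect this collision when they form their queries. We therefore give each file a *tag*, which differs between servers whenever the file is requested. The tag selects both the symbol and its direction, so each of the eight positions gives two symbols.

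The two lists of vectors have joint rank at most 48. Each server sends 24 linear combinations of its list, and the rate is 3.

### B. General Description: Proof of Theorem 1(a)

Both schemes use the fact that finitely many nonzero polynomials have a common non-root over a sufficiently large extension field.

*Queries and Privacy:* User $k$ draws $\mathbf v^k$ uniformly from $\mathbb Z_{KB}^N$. It sends $\mathbf v^k+b\,\mathbf e_{d_k}$ to server $b$, where $\mathbf e_n$ is the $n$-th unit vector. Each server sees $K$ independent uniform vectors, so privacy holds.

Server $b$ adds its queries and obtains tags $\tau_{b,1},\dots,\tau_{b,N}$. If $\mu_n$ users request file $n$, then
$$\tau_{b,n}=\tau_{0,n}+b\mu_n \pmod{KB}.$$
The $B$ tags of file $n$ are equal if $\mu_n=0$. Otherwise they are pairwise distinct, because $0<\mu_n|b-b'|<KB$ for $b\neq b'$.

*Answers:* Let $L=B^N$, and index the positions by $\mathbf i\in\mathbb Z_B^N$. Using Vandermonde matrices, fix

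- linear forms $\varphi_{\mathbf i,\tau}$ on $\mathbb F^L$, any $L$ of which are independent;
- vectors $\mathbf g_{n,\tau}\in\mathbb F^K$, any $K$ of which are independent.

File $n$ is active at server $b$ in position $\mathbf i$ if $i_n\equiv\tau_{b,n}\pmod B$. Server $b$ computes
$$X_{b,\mathbf i}=\sum_{n\text{ active}}\mathbf g_{n,\tau_{b,n}}\,\varphi_{\mathbf i,\tau_{b,n}}(W_n).$$
Let $X_b$ be the list of these vectors. The server broadcasts $H_bX_b$, where $H_b$ is a fixed matrix chosen below. It has $\ell=L\rho_1/B$ rows, and this number is an integer.

*Decoding:* We first show that the lists $X_b$ determine the requested files. Fix a position. A requested file $n$ is active there at no more than $\gcd(\mu_n,B)\le\mu_n$ servers. So, over all servers, at most $K$ terms come from requested files. Their indices $(n,\tau)$ are distinct, and hence their directions are independent.

The unrequested files contribute the same *interference* at every server. The difference $X_{b,\mathbf i}-X_{b',\mathbf i}$ therefore reveals every requested symbol carried by $b$ or $b'$ in that position. Each server carries $L/B$ symbols of each requested file. The resulting $L$ forms have distinct indices $(\mathbf i,\tau)$, so they determine the file.

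*Rate:* It remains to choose the $H_b$ so that the broadcasts determine all the lists. Let $K'$ be the number of distinct demands. For a set $\mathcal B$ of servers, let $r(\mathcal B)$ be the joint rank of their lists, and let $r$ be the joint rank of all lists. Counting requested symbols and interference gives
$$r\le L\Big(K'+\mathbb E\min\{K,\mathrm{Bin}(N-K',1/B)\}\Big)\le L\rho_1=B\ell.$$
The second inequality holds because the bracket is nondecreasing in $K'$.

We claim that
$$r(\mathcal B)+\ell(B-|\mathcal B|)\ge r\quad\text{for every }\mathcal B.\tag{3}$$

- For empty $\mathcal B$, this is the bound just proved.
- Every single list has the same rank $L\,\mathbb E\min\{K,\mathrm{Bin}(N,1/B)\}$, which is therefore at least $r/B$. Together with $\ell\ge r/B$, this covers $|\mathcal B|=1$.
- If $|\mathcal B|\ge2$, the lists in $\mathcal B$ determine their requested symbols and hence the interference. Each remaining list adds rank at most $K'L/B\le\ell$.

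By Rado's theorem [12], the largest rank obtained by selecting at most $\ell$ coordinates from each list is the minimum of the left side of (3). This minimum is $r$. So, for each realization of the queries, some $r\times r$ minor of the broadcast matrix is a nonzero polynomial in the entries of the $H_b$. Choose a common non-root of these polynomials. The broadcasts then determine all the lists, and the rate is $B\ell/L=\rho_1$. ∎

Mixing files through an MDS matrix comes from [8]. Removing redundancy between servers by generic linear combinations was used in [13].

### C. General Description: Proof of Theorem 1(b)

*Queries and Privacy:* Keep the tags of Section IV-B. Fix distinct words $(\lambda_1(b),\dots,\lambda_K(b))\in\mathbb Z_z^K$, one for each server. User $k$ also draws $\mathbf x^k$ uniformly from $\mathbb Z_z^N$ and sends $\mathbf x^k+\lambda_k(b)\mathbf e_{d_k}$ to server $b$. Each server again sees independent uniform vectors. Let $\mathbf y_b$ be the sum of the new vectors at server $b$.

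*Answers and Rate:* Let $L=(B-1)z^N$, and index the positions by $(\mathbf i,j)\in\mathbb Z_z^N\times[K]$. File $n$ is now active at server $b$ if $i_n\ne y_{b,n}$. In each position, the server sends the scalar
$$\sum_{n\text{ active}}\varphi_{n,\mathbf i,j,\tau_{b,n}}(W_n).$$
It omits the $K$ positions with $\mathbf i=\mathbf y_b$, where the sum is empty. The rate is $BK(z^N-1)/L=\rho_2$.

*Decoding:* Treat the coefficients of the forms $\varphi$ as distinct indeterminates. Take as unknowns the requested file symbols and one interference symbol per position. There is one equation for each server and position, including the omitted zeros.

We check Hall's condition for matching unknowns to equations in which they occur. Take a set of unknowns that involves $t$ requested files. Let $a_{\mathbf i}$ be the number of servers at which one of these files is active in position $(\mathbf i,j)$. That position supplies $B$ equations if its interference symbol is in the set, and $a_{\mathbf i}$ equations otherwise. It therefore suffices to show
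$$K\sum_{\mathbf i}\min\{B-1,a_{\mathbf i}\}\ge tL.\tag{4}$$

If $t=K$, the demands are distinct. Since the words $\lambda(b)$ are distinct, at most one server has all $K$ files inactive. Thus $a_{\mathbf i}\ge B-1$, and (4) holds.

If $t<K$, count only the servers $1,\dots,B-1$. The left side of (4) is at least $KL(1-z^{-t})$, and
$$1-z^{-t}\ge \frac t{t+1}\ge \frac tK.$$

So a matching of all unknowns exists. Consider the minor formed by the matched equations. In it, the product of the matched indeterminates has coefficient $\pm1$. Indeed, distinct tags make each indeterminate occur in only one entry, and the remaining rows contain exactly one equation per position. A common non-root of these minors, over all query realizations, gives a correct scheme. ∎

*Subpacketization level and Upload cost:* The first scheme uses $B^N$ symbols per file and uploads $BKN\log_2(KB)$ bits. The second uses $(B-1)z^N$ symbols and uploads $BKN\log_2(zKB)$ bits. Unlike in [4], the subpacketization is exponential in $N$.

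### D. Schemes Based on PDAs: Proof of Theorem 4

For (a), the $u$ users of column $k$ generate queries as in Theorem 1. Let $A_b^{f,k}$ be the answer of server $b$ to these queries on the library of $f$-th subfiles. All these answers have the same length. For each label $s$, server $b$ broadcasts the sum of $A_b^{f,k}$ over the cells labelled $s$, as in [4].

A user of column $k$ caches the subfiles in all other terms of a sum that contains $A_b^{f,k}$. It therefore obtains $A_b^{f,k}$ for every server $b$ and every uncached row $f$, and decodes. The rate is multiplied by $S/F$.

For (b), fix the demands of the users outside column 1 and regard their queries as public randomness. Set the subfiles cached by column 1 to zero. What remains is a linear scheme for $u$ independent users without caches, with files of length $(1-Z/F)L$. ∎

## V. Lower Bounds for Linear Schemes

### A. Preliminaries

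For $T\subseteq[N]$, let $\mathcal W_T$ be the space of linear forms in the symbols of the files in $T$. We identify an answer with its row space. Correctness means that the sum of the $B$ answers contains $\mathcal W_D$, where $D$ is the set of requested files. Write $X|_T$ for the projection of a space $X$ onto $\mathcal W_T$.

Relabel the files by a uniformly random permutation. Also choose a uniformly random ordered pair of distinct servers, called *left* and *right*. All expectations include these choices. Define
$$\|X\|=\frac{\mathbb E\dim X}{L},\qquad e(X,Y)=\|X+Y\|-\|Y\|=\|X\|-\|X\cap Y\|.$$
The quantity $e(X,Y)$ is monotone in $X$ and does not increase when both spaces are projected. It also satisfies
$$e(X,Z)\le e(X,Y)+e(Y,Z),\qquad e(X,Y\cap Z)\le e(X,Y)+e(X,Z).$$

By privacy, for a left or right answer $X$, the number $\|X|_T\|$ depends only on $|T|$. Call it $h(|T|)$, and put
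$$\delta(m)=\frac K{B-1}-h(m),\qquad \eta(m)=\delta(m-K)-B\delta(m).$$
The function $\delta$ is nonincreasing, and
$$R\ge Bh(N)=\frac{KB}{B-1}-B\delta(N).\tag{5}$$

A *pair* is a left answer and a right answer whose queries have the joint law prescribed for some vector of $K$ distinct demands. The next lemma is the recursion of [8], with its slack retained.

**Lemma 1.** Let $(X,Y)$ be a pair with demand set $D$, and let $T\supseteq D$. Then
$$\big\|X|_T\cap Y|_T\big\|+e\big(X|_{T\setminus D},Y|_{T\setminus D}\big)\le\eta(|T|).$$
The same holds with $X$ and $Y$ exchanged. In particular,
$$\delta(m-K)\ge B\delta(m)\qquad(K\le m\le N).\tag{6}$$

*Proof:* Let $\Sigma$ be the sum of all $B$ answers. Then $Bh(|T|)\ge\|\Sigma|_T\|+\|X|_T\cap Y|_T\|$. Since $\Sigma\supseteq\mathcal W_D$,
$$\|\Sigma|_T\|=K+\|\Sigma|_{T\setminus D}\|\ge K+h(|T|-K)+e\big(X|_{T\setminus D},Y|_{T\setminus D}\big).$$
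Finally, $Bh(m)-K-h(m-K)=\eta(m)$. ∎

Lemma 1 also holds for cooperating users. Independence enters as follows. By privacy, a user's left query has the same law for every demand. Given this query and any demand, we can therefore draw a right query with the prescribed joint law, and the same holds with the sides exchanged. For independent users, we can do this separately for each user and combine the results. This produces four-cycles of pairs, which a cooperative scheme need not contain.

### B. Proof of Theorem 2

First let $B=K=2$ and $N=6$. Put
$$\alpha=\eta(6),\qquad\beta=\eta(4),\qquad\sigma=\alpha+\beta/2+\eta(2)/4.$$
Since $\delta(0)=2$, we have $\delta(6)=1/4-\sigma/2$. By (5), $R\ge7/2+\sigma$. We show that $\sigma>1/500$.

For $T\subseteq[5]$, define
$$X\langle T\rangle=(X+\mathcal W_T)\cap\mathcal W_{\{6\}}.$$
This is the part of file 6 that $X$ reveals when the files in $T$ are known. It increases with $T$. We write $X\langle13\rangle$ for $X\langle\{1,3\}\rangle$, and similarly for other sets.

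For an answer $X$, we have $\|X\langle T\rangle\|=\gamma_{|T|}$, where $\gamma_j=h(6-j)-h(5-j)$. The definitions give
$$\gamma_0+\gamma_1=\delta(4)-\delta(6),\qquad \gamma_2+\gamma_3=2(\gamma_0+\gamma_1)+\beta-\alpha.\tag{7}$$

For a pair $(X,Y)$ with demand set $D\subseteq[5]$, Lemma 1 gives two facts.

- **(F1)** If $T\supseteq D$, then $\|(X+Y)\langle T\rangle\|\le\gamma_{|T|}+\alpha$.
- **(F2)** If $T\cap D=\emptyset$ and $|T|\le2$, then $\|X\langle T\rangle\cap Y\langle T\rangle\|\le\beta$.

For (F1), the left side is at most $\|(X+Y)|_{[6]\setminus T}\|-\|X|_{[5]\setminus T}\|$, and the first term is at most $h(6-|T|)+\alpha$. For (F2), enlarge $T$ to two files in $[5]\setminus D$ and apply Lemma 1 to the other four files.

*Step 1.* Let $\kappa=\|X\langle1\rangle\cap X\langle2\rangle\|$ for an answer $X$. By the random relabelling, any two files of $[5]$ give the same value. Clearly $\kappa\ge\gamma_0$.

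Take a pair $(X,Y)$ for the demands $(1,3)$. The spaces $X\langle1\rangle\cap X\langle2\rangle$ and $Y\langle1\rangle\cap Y\langle2\rangle$ lie in $(X+Y)\langle13\rangle$. They meet inside $X\langle2\rangle\cap Y\langle2\rangle$. So (F1) and (F2) give the first inequality below, and (7) then gives the second:
$$2\kappa\le\gamma_2+\alpha+\beta,\qquad \gamma_3\le2\gamma_1+2\beta.\tag{8}$$

*Step 2.* Complete an answer $X$ to a pair $(X,Y)$ for the demands $(1,2)$. The space $(X+Y)\langle123\rangle+(X+Y)\langle124\rangle$ contains both $X\langle3\rangle+X\langle4\rangle$ and $Y\langle3\rangle+Y\langle4\rangle$. Each of these two has size $2\gamma_1-\kappa$, and they meet inside $X\langle34\rangle\cap Y\langle34\rangle$. By (F1), (F2) and (8),
$$\|X\langle123\rangle\cap X\langle124\rangle\|\le2(\gamma_3+\alpha)-2(2\gamma_1-\kappa)+\beta\le\gamma_2+3\alpha+6\beta.\tag{9}$$

*Step 3.* We now use independence. Draw the right query of user 1 and the left query of user 2. For each $a\in[5]$, draw a left query of user 1 for demand $a$. For each $b\in[5]$, draw a right query of user 2 for demand $b$. The draws of the two users are independent.

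This gives left answers $X_a$ and right answers $Y_b$. Whenever $a\ne b$, $(X_a,Y_b)$ is a pair for the demands $(a,b)$.

By (F1) with $T=\{1,3,4\}$ and $T=\{2,3,4\}$, each of the spaces
$$X_1\langle34\rangle\cap Y_4\langle34\rangle,\qquad X_3\langle34\rangle\cap Y_2\langle34\rangle$$
has size at least $2\gamma_2-\gamma_3-\alpha$. Both lie in $(X_3+Y_4)\langle34\rangle$, and they meet inside $X_1\langle34\rangle\cap Y_2\langle34\rangle$. Thus $2(2\gamma_2-\gamma_3-\alpha)\le\gamma_2+\alpha+\beta$. With (8), this yields
$$3\gamma_2\le4\gamma_1+3\alpha+5\beta.\tag{10}$$

*Step 4.* Let $E=X_1\langle1\rangle+X_2\langle1\rangle$. By (F1) with $T=\{1,3\}$, the space $X_1\langle1\rangle\cap Y_3\langle1\rangle$ has size at least $2\gamma_1-\gamma_2-\alpha$. By (F2) for $(X_2,Y_3)$, it meets $X_2\langle1\rangle$ in size at most $\beta$. Hence
$$\|E\|\ge3\gamma_1-\gamma_2-\alpha-\beta.$$

For $b\in\{3,4\}$, apply (F1) to $(X_1,Y_b)$ and $(X_2,Y_b)$. The triangle inequality gives $e(X_1\langle12b\rangle,X_2\langle12b\rangle)\le2\alpha$, and so $e(E,X_2\langle12b\rangle)\le2\alpha$. By (9) for $X_2$, we get $\|E\|\le\gamma_2+7\alpha+6\beta$. Comparing the two bounds on $\|E\|$,
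$$3\gamma_1\le2\gamma_2+8\alpha+7\beta.\tag{11}$$

Adding twice (10) to three times (11) gives
$$\gamma_1\le30\alpha+31\beta\le62\sigma.$$
On the other hand, $\gamma_1\ge\gamma_0$, so (6) and (7) give $\gamma_1\ge\delta(6)/2=1/8-\sigma/4$. Therefore $\sigma\ge1/498$.

*General even $K$.* Keep any $3K$ files and set the others to zero. Group them into six blocks of $K/2$ files, and split the users into two teams of $K/2$. A team requests a block by requesting its files, one per user. This is a scheme for two independent users and six files.

Averaging the bound just proved over the retained files gives $4h(3K)/K\ge7/2+1/500$. Equivalently,
$$\delta(3K)\le K\Big(\frac18-\frac1{2000}\Big).$$
By (6), $\delta(mK)\le2^{3-m}\delta(3K)$. Theorem 2 now follows from (5) and (1). ∎

### C. Proof of Theorem 3

By (5), we may assume $\delta(N)>0$. Put $\varepsilon=\delta(N-2K)$. By (6),
$$\eta(N)\le\delta(N-K)\le\varepsilon/2,\qquad \eta(N-K)\le\varepsilon.\tag{12}$$

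Recursion (6) consumes $K$ files in each step. Independence allows shorter steps.

**Lemma 2.** Let $2\le r\le K$ and $w=\lceil K/r\rceil$. For nonnegative integers $m_0,\ell$ with $m_0+\ell w\le N-2K$,
$$\delta(m_0+\ell w)\le\delta(m_0)\,\mathbb P\{\mathrm{Bin}(\ell,\tfrac12)<r\}+4r\varepsilon.$$

*Proof:* Split the users into nonempty groups $I_1,\dots,I_r$, each of size at most $w$. Reserve a different file for each user, and call a user *idle* when it requests its reserved file. Let $\Omega$ be the set of the other $N-K$ files. In this proof, every answer is projected onto $\Omega$.

A pair has *type $j$* if the users in $I_1\cup\dots\cup I_j$ request distinct files of $\Omega$ and all other users are idle. For such a pair $(X,Y)$ and a set $T\subseteq\Omega$ of $m\le N-2K$ unrequested files, put
$$c_j(m)=\|X\cap Y\cap\mathcal W_{\Omega\setminus T}\|.$$
By the random relabelling, this depends only on $j$ and $m$. It is nonincreasing in $m$.

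We have $\|X\cap\mathcal W_{\Omega\setminus T}\|=\delta(m)-\delta(N-K)$. Lemma 1 and (12) therefore give
$$c_j(m)\le\delta(m),\qquad c_0(m)\ge\delta(m)-\varepsilon,\qquad c_r(m)\le\varepsilon.\tag{13}$$
We claim that, for $j<r$ and $m+w\le N-2K$,
$$2c_j(m+w)\le c_j(m)+c_{j+1}(m)+3\varepsilon.\tag{14}$$

Fix demands of type $j$, and let $J$ be the set of requested files in $\Omega$. Choose disjoint $A,T\subseteq\Omega\setminus J$ with $|A|=|I_{j+1}|$ and $|T|=m$. Put $U=\Omega\setminus(A\cup T)$.

For the group $I_{j+1}$, draw left queries $x,x'$ and right queries $y,y'$ such that

- $(x,y)$ and $(x',y')$ have the law of idle demands;
- $(x',y)$ has the law of demands for the files in $A$.

Independently, for all other users, draw left queries $v,\tilde v$ and right queries $q,\tilde q$ such that

- $(v,q)$ has the law of their type-$j$ demands;
- $(v,\tilde q)$ and $(\tilde v,q)$ have the law of idle demands.

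Let $X,X',\tilde X$ be the left answers to $(x,v),(x',v),(x',\tilde v)$. Let $Y,Y',\tilde Y$ be the right answers to $(y,q),(y',q),(y,\tilde q)$. Then $(X,Y)$ and $(X',Y')$ have type $j$, and $(X',Y)$ has type $j+1$. Define
$$G=X\cap Y\cap\mathcal W_U,\qquad G'=X'\cap Y'\cap\mathcal W_U.$$
Both have size at least $c_j(m+w)$, and $\|G\cap G'\|\le c_{j+1}(m)$. To prove (14), it remains to show $\|G+G'\|\le c_j(m)+3\varepsilon$.

The four pairs $(X,\tilde Y)$, $(X',\tilde Y)$, $(\tilde X,Y)$ and $(\tilde X,Y')$ request no file of $\Omega\setminus A$. Lemma 1, (12) and the triangle inequality give
$$e(X'|_{\Omega\setminus A},X|_{\Omega\setminus A})\le\varepsilon,\qquad e(Y'|_{\Omega\setminus A},Y|_{\Omega\setminus A})\le\varepsilon.$$
Let $V=X|_{\Omega\setminus A}\cap Y|_{\Omega\setminus A}\cap\mathcal W_U$. Then $G\subseteq V$ and $e(G',V)\le2\varepsilon$. Hence $\|G+G'\|\le\|V\|+2\varepsilon$.

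To bound $\|V\|$, consider the triples $(f,a,a')\in\mathcal W_U\times\mathcal W_A\times\mathcal W_A$ with $f+a\in X$ and $f+a'\in Y$. They map onto $V$. The map $(f,a,a')\mapsto a-a'$ has image in $(X+Y)\cap\mathcal W_A$, and its kernel is isomorphic to $X\cap Y\cap\mathcal W_{\Omega\setminus T}$. Thus
$$\|V\|\le c_j(m)+\|(X+Y)\cap\mathcal W_A\|.$$
Since $|J\cup A|\le K$, the last term is at most
$$\big\|(X+Y)|_{\Omega\setminus J}\big\|-\big\|X|_{\Omega\setminus(J\cup A)}\big\|\le\eta(N)+h(N-K)-h(N-2K)\le\varepsilon.$$
This proves (14).

Induction on $\ell$, using (13) and (14), gives
$$c_j(m_0+\ell w)\le\delta(m_0)\,\mathbb P\{\mathrm{Bin}(\ell,\tfrac12)<r-j\}+\big(3(r-j)+1\big)\varepsilon.$$
Take $j=0$, and use (13) and $3r+2\le4r$. ∎

To finish, we find a level at which $\delta$ dominates the error term. Put $j^*=\log^*K$ and $m_j=N-(10j-4)K$. We claim that
$$\delta(m_j)\ge8t_j\varepsilon\qquad(1\le j\le j^*).\tag{15}$$
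For $j=1$, this follows from four applications of (6).

Suppose (15) holds for some $j<j^*$, and let $r=t_j<K$. Apply Lemma 2 with $\ell=5r$ and $m_0=m_j-5rw$. Here $m_0\ge m_{j+1}$, because $rw\le2K$. Hoeffding's inequality gives $\mathbb P\{\mathrm{Bin}(5r,\frac12)<r\}\le e^{-0.9r}\le2^{-r}$. Therefore
$$\delta(m_j)\le2^{-r}\delta(m_{j+1})+\tfrac12\delta(m_j).$$
It follows that $\delta(m_{j+1})\ge2^{r-1}\cdot8r\varepsilon\ge8t_{j+1}\varepsilon$, which proves (15).

Finally, apply Lemma 2 with $r=K$, $m_0=0$ and $\ell=m_{j^*}$. Since $\delta(0)\le K$,
$$8K\varepsilon\le\delta(m_{j^*})\le K\,\mathbb P\{\mathrm{Bin}(m_{j^*},\tfrac12)<K\}+4K\varepsilon.$$
Hence $B\delta(N)\le\varepsilon\le\mathbb P\{\mathrm{Bin}(m_{j^*},\frac12)<K\}$. As $m_{j^*}\ge N-10K\log^*K$, Theorem 3 follows from (5). ∎

## VI. Conclusion

We asked whether the users in MuPIR need to generate their queries together. Without caches, they do not when $N\le2K$, or when $B$ is a perfect $K$-th power and $K\mid N$. For linear schemes with two servers and even $K$, they already do at $N=3K$. For fixed $K>\log_2B$, independence also changes the exponent with which the optimal linear rate approaches its limit.

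Several cases remain open. The separations are proved only for linear schemes. We have not determined $R_{\rm lin}$ exactly where it exceeds $R_{\rm co}$, nor its exponent when $B>2^K$ is not a perfect $K$-th power. For general PDAs, the factors $S/F$ and $1-Z/F$ in Theorem 4 differ, and the effect of cooperation is not settled.

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *Proc. FOCS*, 1995.

[2] X. Zhang, K. Wan, H. Sun, M. Ji and G. Caire, "On the fundamental limits of cache-aided multiuser private information retrieval," arXiv:2010.06492.

[3] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[4] K. Vaidya and B. S. Rajan, "Cache-aided multi-user private information retrieval using PDAs," arXiv:2212.12979.

[5] W. Barnhart and Z. Tian, "The capacity of multi-user private information retrieval for computationally limited databases," arXiv:2009.08582.

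[6] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[7] C. Tian, H. Sun and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

[8] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, 2018, arXiv:1702.01739.

[9] N. Wang, A. Heidarzadeh and A. Sprintson, "Multi-message private information retrieval: A scalar linear solution," arXiv:2208.13237; and "A low-complexity scheme for multi-message private information retrieval," arXiv:2502.14054.

[10] Q. Yan, M. Cheng, X. Tang and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[11] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," *Proc. STOC*, 1994.

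[12] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.

[13] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," *IEEE Trans. Inf. Theory*, 2018.
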